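# Critical Rhythmogenesis in Spiking Networks with Individually Plastic Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed feedback between excitatory and inhibitory neurons can produce gamma rhythms, but only for suitable synaptic weights. Socolovsky and Shamir proposed that spike timing dependent plasticity (STDP) finds such weights without tuning, by trapping the network on its bifurcation line. Their argument used two effective weights, a noiseless rate model, and a separation of timescales that fails on that very line.

We prove that the mechanism operates in a recurrent network of $2N$ threshold-linear Poisson neurons in which every synapse has its own STDP rule. We assume a common delay, connections only between the two populations, an asynchronous initial state, and a learning rate $N^{-\gamma}$ with $\gamma>1/2$. The results cover any fixed number of learning times. As long as the weights satisfy explicit activity, spectral and drift conditions, the network reaches the critical surface, slides along it, and oscillates at a frequency independent of the rules and the connectivity. For independently drawn synapses we obtain a sharp criterion for trapping, and verify all the conditions for an explicit class of rules. For these networks, when $\gamma>2$, we also resolve the critical state. The distance from the bifurcation is $O(1/N)$, and the power of the rhythm fluctuates macroscopically according to a truncated exponential law.

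## I. Introduction

Cortical circuits oscillate in the gamma band (30–100 Hz) during perception, attention and working memory [1]. A standard explanation is a delayed loop between an excitatory and an inhibitory population [2]. Whether the loop oscillates, and how fast, depends on its synaptic weights, so some process must set them.

Socolovsky and Shamir [3] observed that temporally asymmetric STDP can push such a loop towards its bifurcation line from both sides. They called this *critical rhythmogenesis*. Its appeal is that the bifurcation, rather than the learning rule, selects the frequency. Measure time in units of the neuronal time constant and let $d>0$ be the delay. The critical frequency $\omega_d$ and the critical loop gain $\Lambda_d$ are given by

$$\omega_d=\cot(\omega_d d),\qquad 0<\omega_d<\frac{\pi}{2d},\qquad \Lambda_d=1+\omega_d^2 .$$

A time constant of 5 ms and a delay of 2.5 ms give about 42 Hz.

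Spiking neurons and individual synapses were left open in [3]. There is also a more basic difficulty. The slow-learning approximation treats neuronal correlations as a function of the weights. On the bifurcation line they are not, because every oscillation amplitude up to the firing threshold solves the rate equations. The approximation therefore fails exactly where the network is predicted to settle.

Here we start from the spiking process itself and prove three results, under the modeling assumptions listed in the abstract.

1. For heterogeneous weights, inputs and rules, STDP pins the loop gain at $\Lambda_d$ and sustains a macroscopic rhythm at $\omega_d$, for as long as the weights satisfy explicit conditions (Theorem 1).
2. For independently drawn synapses, every weight follows a closed limit equation. If this equation reaches the critical line with both populations active, two integrals of the learning windows decide whether the network is trapped there (Theorem 2). For an explicit class of rules, trapping occurs from arbitrarily weak initial coupling (Corollary).
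3. For such trapped networks and very slow learning, we find the distance from criticality and the distribution of the oscillatory power (Theorem 3).

We first describe the plasticity rule. We then analyze the network while its weights are changing, and use this analysis to derive the flow of the weights. We end with related work and limitations.

## II. STDP dynamics of individual synapses

There are $N$ excitatory (E) and $N$ inhibitory (I) neurons. Each pair formed by a spike of the postsynaptic neuron $i$ at time $t_i$ and a spike of the presynaptic neuron $j$ at time $t_j$ changes the weight by

$$\Delta J_{ij}=\lambda K_{ij}(t_i-t_j,\,J_{ij}). \tag{1}$$

The change occurs at the later spike and uses the weight just before it. The windows $K_{ij}$ are measurable and may all differ. We assume only that, for a constant $C_0$ and all real arguments,

$$|K_{ij}(t,J)|\le C_0e^{-|t|/C_0},\qquad |K_{ij}(t,J)-K_{ij}(t,J')|\le C_0e^{-|t|/C_0}|J-J'| .$$

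Two integrals of each window will matter:

$$\bar K(J)=\int K(t,J)\,dt,\qquad \tilde K(J)=\pm\int K(t,J)\sin(\omega_dt)\,dt ,$$

with $+$ for inhibitory synapses and $-$ for excitatory ones. To see why, let the E neuron of a synapse have rate $r+Av\cos\omega_dt$ and the I neuron have rate $r'+Av'\sin\omega_dt$. Integrating the window against the product of the rates, and averaging over a period, gives

$$\bar K\,rr'-\tfrac12A^2\tilde K\,vv' . \tag{2}$$

Thus, when $\bar K,\tilde K>0$, steady firing strengthens the synapse and rhythmic firing weakens it.

**Conventions.** Throughout,

$$\lambda=N^{-\gamma},\qquad \gamma>\tfrac12,\qquad a_0=\min\{\tfrac12,\ \tfrac\gamma2,\ 2\gamma-1\}.$$

We consider times $t\le T/\lambda$ with $T$ fixed, and call $\tau=\lambda t$ the slow time. Positive constants $c,C$ do not depend on $N$.

We write $\langle x\rangle=N^{-1}\sum_i x_i$ and multiply vectors componentwise. The norm $\|\cdot\|$ is the largest absolute entry. Matrices act and multiply with a factor $1/N$, so that $(Jx)_i=N^{-1}\sum_jJ_{ij}x_j$, and $\|\cdot\|_{\rm op}$ is the induced operator norm.

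An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\epsilon'>0$ we have $|X|\le N^{\epsilon'}Y$ w.o.p., simultaneously for all neurons, synapses and times concerned. Union bounds over polynomially many events are used without comment.

## III. The delayed excitatory inhibitory spiking network

Neuron $i$ has spike count $S_i$, stochastic intensity $\nu_i$ and synaptic trace $m_i$. They obey

$$\begin{aligned}dm_i&=-m_i\,dt+dS_i,\\ \nu^E(t)&=[u(t)]_+,\qquad u(t)=b^E-J^I(t)\,m^I(t-d),\\ \nu^I(t)&=b^I+J^E(t)\,m^E(t-d).\end{aligned}\tag{3}$$

Left limits are understood in the intensities, and the inputs $b_i$ lie in $[1/C_0,C_0]$. Spikes are generated by thinning independent Poisson measures. For uniform weights and inputs, replacing $dS$ by $\nu\,dt$ gives the rate equations of [2,3]. In (3) the spikes themselves carry the interaction.

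Let $n=[-u]_+$ be the input removed by the threshold, so that $\nu^E=u+n$. Set

$$W=\begin{pmatrix}0&-J^I\\ J^E&0\end{pmatrix},\qquad M=J^IJ^E,\qquad r=(1-W)^{-1}b .$$

The vector $r$ contains the rates of the asynchronous state. The *loop gain* $\Lambda$ is the Perron eigenvalue of $M$. Its right and left eigenvectors $v^E,w^E$ are normalized by $\langle v^E\rangle=\langle w^Ev^E\rangle=1$. Put $R_{ik}=M_{ik}-\Lambda v^E_iw^E_k$.

We call $J=(J^E,J^I)$ **admissible** if

- **(A1)** all weights lie in $[0,C_0]$ and all entries of $M$ are at least $1/C_0$;
- **(A2)** $\|R^k\|_{\rm op}\le C_0e^{-k/C_0}$ for all $k\ge1$;
- **(A3)** all entries of $r$ are at least $1/C_0$.

Individual synapses may be absent. Condition (A2) makes the other spatial modes stable, and (A3) says that every neuron is active. The network starts in the asynchronous state: for $t\le0$ we set $m=\nu=r(J(0))$ and $J=J(0)$, with no spikes.

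By (A1), the entries of $v^E$ and $w^E$ lie in $[c,C]$. Doeblin's bound gives $\|(R/\Lambda)^k\|_{\rm op}\le Ce^{-ck}$, and the same for the transpose. By (A2), $(1+M)^{-1}$ and hence $(1-W)^{-1}$ are bounded. Perturbation theory for a simple isolated eigenvalue now shows that $\Lambda,v^E,w^E,r$ are smooth within distance $c$ of every admissible $J$. Their derivatives are bounded in $\|\cdot\|$, uniformly in $N$.

Define

$$v^I=\frac{J^Ev^E}{\sqrt\Lambda},\qquad w^I=\frac{(J^I)^{\mathsf T}w^E}{\sqrt\Lambda},\qquad V=(v^E,-iv^I),\qquad U=(w^E,iw^I).$$

Then $V$ and $U$ are right and left eigenvectors of $W$ with eigenvalue $i\sqrt\Lambda$, and $\langle w^Iv^I\rangle=1$. The derivative of the gain in a direction $Y$ is

$$d\Lambda[Y]=\sqrt\Lambda\,\big(\langle w^E\,(Y^Iv^I)\rangle+\langle w^I\,(Y^Ev^E)\rangle\big). \tag{4}$$

The characteristic equation of this mode is $(1+s)e^{sd}=i\sqrt\Lambda$. It has a simple root $s=\mu+i\omega$, parametrized by $\omega\in(0,\pi/2d)$ through

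$$1+\mu=\omega\tan\omega d,\qquad \sqrt\Lambda=\omega e^{\mu d}/\cos\omega d .$$

Every other root lies strictly to its left. Indeed, a root $s'$ with $\operatorname{Re}s'\ge\mu$ has $|1+s'|\le|1+s|$. Hence $|\operatorname{Im}s'|\le\omega$ and $|\arg(1+s')|\le\arg(1+s)$, and the phase of the equation forces $s'=s$. Moreover,

$$\frac{ds}{d\Lambda}=\frac{\beta}{2\Lambda},\qquad \frac1\beta=d+\frac1{1+s},\qquad \operatorname{Re}\beta>0. \tag{5}$$

So $\mu$ has the sign and the order of magnitude of $\Lambda-\Lambda_d$. On the *critical surface* $\Lambda=\Lambda_d$ we have $s=i\omega_d$, whatever the connectivity.

We measure the amplitude of the mode by the spectral projection for delay equations [4], with all coefficients evaluated at $J(t)$:

$$z(t)=\beta\Big[\langle U(m(t)-r)\rangle+(1+s)\int_{t-d}^te^{s(t-t')}\langle U(m(t')-r)\rangle\,dt'\Big]. \tag{6}$$

Suppose that $J$ is fixed and $\dot x=-x+Wx(t-d)+\Phi$. Differentiating (6), with $x$ in place of $m-r$, gives

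$$\dot z=sz+\beta\langle U\Phi\rangle . \tag{7}$$

**Scales and stopping.** Fix $0<\epsilon<a_0/6$ and put $\delta_j=N^{j\epsilon-a_0}$ for $j=0,1,2,3$. Then

$$\delta_0\ge\max\{N^{-1/2},\ \lambda^{1/2},\ N\lambda^2\},\qquad \delta_3^{4/3}=o(\delta_2). \tag{8}$$

The value of $a_0$ enters only through (8), so the arguments remain valid if it is replaced by a smaller positive number.

Let $t_{\rm end}\le T/\lambda$ be a stopping time before which $J$ is admissible. Let $t_\dagger$ be the first of three times:

- $t_{\rm end}$;
- the time at which some neuron has fired more than $\ell=\log^2N$ spikes within a unit interval;
- the time at which $\Lambda\ge\Lambda_d+2\delta_1$.

All four lemmas below concern times before $t_\dagger$, and stochastic integrals are stopped there. Up to that time,

$$\|m\|+\|\nu\|\le C\ell,\qquad \|J(t)-J(t')\|\le C\lambda\ell^2(1+|t-t'|). \tag{9}$$

Let $\xi_i=S_i-\int_0^\cdot\nu_i$. If predictable integrands satisfy $|\phi_i|\le a_{ik}$ on $[k,k+1]$, with deterministic $a_{ik}$, then

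$$\sup_t\Big|\sum_i\int_0^t\phi_i\,d\xi_i\Big|\prec\Big(\sum_{i,k}a_{ik}^2\Big)^{1/2}. \tag{10}$$

Indeed, the quadratic variation is at most $C\ell\sum a_{ik}^2$, so the Burkholder–Davis–Gundy inequality bounds every moment.

Finally, let $P=2\pi/\omega_d$, $t_k=kP$ and $z_k=z(t_k)$. We call $[t_k,t_{k+1}]$ a period. The first lemma reduces the network to the single variable $z$.

**Lemma 1.** We have

$$\big\|(u,\nu^I)(t)-r-\operatorname{Re}(Vz(t))\big\|\le C\int_0^te^{-c(t-t')}\langle n(t')\rangle\,dt'+O_\prec(N^{-1/2}). \tag{11}$$

For $t\in[t_k,t_{k+1}]$, with coefficients evaluated at $J(t_k)$,

$$z(t)=e^{s(t-t_k)}z_k+\beta\int_{t_k}^te^{s(t-t')}\langle w^En\rangle\,dt'+\chi_k(t)+O_\prec(\lambda), \tag{12}$$

where $\chi_k(t)=\beta\int_{t_k}^te^{s(t-t')}\langle U\,d\xi\rangle\prec N^{-1/2}$.

*Proof.* By (9), freezing $J$ at $t_k$ changes the forcing in (3) and the functional (6) by $O_\prec(\lambda)$. Thus (12) follows from (7) and (10).

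For (11), let $h(t)=\int_0^te^{-(t-t')}d\xi$, with $h=0$ at negative times. We claim that

$$\|W(t)h(t')\|\prec N^{-1/2}\qquad\text{for }t-2\ell\le t'\le t .$$

Replace $W(t)$ by its value at $t_0=\lfloor t-3\ell\rfloor$, at a cost of $O_\prec(\lambda)$. Noise from before $t_0$ contributes $O(\ell e^{-\ell})$. Noise from after $t_0$ is covered by (10), applied separately on each unit interval of $t'$. This proves the claim. Since $U$ is a left eigenvector of $W$, the same bound holds for $\langle Uh(t')\rangle$.

Now fix $t$, evaluate all coefficients at $J(t)$, and argue pathwise. On $[t-\ell,t]$ the function $x=m-h-r$ solves

$$\dot x=-x+Wx(\cdot-d)+\Phi,\qquad \Phi=(n,0)+O_\prec(N^{-1/2}).$$

Up to $O_\prec(N^{-1/2})$, the vector $(u,\nu^I)(t)-r$ equals $Wx(t-d)$, and $z(t)$ equals the functional (6) of $x$.

Multiply $x$ by a smooth cutoff rising from 0 to 1 on $[t-\ell,t-\ell+1]$. This removes its history and adds to $\Phi$ a term of size $C\ell$ supported within $O(1)$ of $t-\ell$. With $e_d(t)=e^{-(t-d)}1_{t>d}$, iteration gives

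$$Wx(t-d)=\sum_{k\ge1}W^k\,(e_d^{*k}*\Phi)(t).$$

Split this sum using the projection $\Pi x=\operatorname{Re}(V\langle Ux\rangle)$, which commutes with $W$.

The matrix $W(1-\Pi)$ is block off-diagonal with bounded entries, and the product of its blocks is $-R$. By (A2), $\|W^k(1-\Pi)x\|\le Ce^{-ck}\langle|x|\rangle$ for $k\ge1$. Also, $e_d^{*k}(t)\le e^{-c't}\,[e^{c'd}/(1-c')]^{k}$ for $0<c'<1$. Taking $c'$ small bounds this part of the sum by $C\int e^{-c'(t-t')}\langle|\Phi|\rangle dt'$.

The other part is $\operatorname{Re}(V\,\kappa*\langle U\Phi\rangle)$, where $\kappa$ has Laplace transform

$$\frac{i\sqrt\Lambda e^{-\zeta d}}{1+\zeta-i\sqrt\Lambda e^{-\zeta d}} .$$

Its residue at $s$ is $\beta$. By compactness, for $\Lambda\in[1/C_0,\Lambda_d+c]$ all other poles have real part at most $-c$. The fundamental solution of a scalar retarded equation equals the sum of its residues to the right of any pole-free line $\operatorname{Re}\zeta=-c$, plus $O(e^{-ct})$, locally uniformly in the coefficients [4]. Hence $\kappa(t)=\beta e^{st}+O(e^{-ct})$.

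By (7), the leading term gives $\operatorname{Re}(Vz)$. The cutoff contributes only $O(\ell e^{-c\ell})$ to the remainders. This proves (11). ∎

The threshold limits the amplitude. Excitatory neuron $i$ starts to be clipped at amplitude $\rho_i=r^E_i/v^E_i$. Put

$$A_c=\min_i\rho_i,\qquad \operatorname{osc}\rho=\max_i\rho_i-\min_i\rho_i .$$

Define $A^*=A^*(J)\in[A_c,C]$ by

$$\frac1{2\pi}\int_{-\pi}^{\pi}\big\langle w^Ev^E[A^*\cos\theta-\rho]_+\big\rangle\,d\theta=\delta_2, \tag{13}$$

and let $y_i=[A^*-\rho_i]_+$. Neuron $i$ contributes at least $cy_i^{3/2}/N$ to (13). Jensen's inequality therefore gives

$$\langle y\rangle\le C\delta_2^{2/3},\qquad A^*-A_c=\|y\|\le\operatorname{osc}\rho+C\delta_2^{2/3}. \tag{14}$$

The function $A^*$ is uniformly locally Lipschitz. A change of size $\eta$ in $J$ multiplies each entry of $\rho$ and $w^Ev^E$ by $1+O(\eta)$, and multiplying $A^*$ by $1\pm C\eta$ dominates this change in the integrand of (13).

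**Lemma 2.** W.o.p., the integral of $\langle n\rangle$ over each period and the left side of (11) are both at most $C\delta_2$. Moreover, with $Z(t)=z(t)e^{-i\omega_dt}$,

$$|z|\le A^*+C\delta_3,\qquad |\Lambda-\Lambda_d|\,|z|\le C\delta_3,\qquad |Z(t)-Z(t')|\le C\delta_3(1+|t-t'|). \tag{15}$$

*Proof.* The set of $\theta$ with $A^*\cos\theta-\rho_i>-C\delta_3$ has measure at most $C(y_i+\delta_3)^{1/2}$. By (14), the mean of this bound over $i$ is $O(\delta_3^{1/3})$. This gives the following observation.

(∗) Any perturbation of size $O(\delta_3)$ inside the bracket $[\,\cdot\,]_+$ in (13) changes the integrand, in mean absolute value over $i$ and $\theta$, by $O(\delta_3^{4/3})=o(\delta_2)$.

We show by induction that $|z_k|\le A^*+\delta_3$ and that $\int\langle n\rangle\le\delta_3$ over every earlier period. Initially $z_0=0$.

As long as $\int_{t_k}^t\langle n\rangle\le\delta_3$ in the current period, Lemma 1 gives

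$$u(t)=r^E+v^E\operatorname{Re}(e^{s(t-t_k)}z_k)+O(\delta_3). \tag{16}$$

Since $\mu\le C\delta_1$, the amplitude here is at most $A^*+C\delta_3$, and the frequency lies in $[c,C]$. By (13) and (∗), the running integral is at most $C\delta_2$. It therefore never reaches $\delta_3$, and (12) yields

$$|z(t)-e^{s(t-t_k)}z_k|\le C\delta_2 . \tag{17}$$

The level $A^*$ moves by $O_\prec(\lambda)$ per period. So (17) completes the induction step if $|z_k|\le A^*$ or if $\mu\le-\delta_3$.

In the remaining case $|z_k|=A^*+O(\delta_3)$ and $s=i\omega_d+O(\delta_3)$. Put $\theta=\pi+\arg z_k+\omega_d(t-t_k)$. By (16),

$$n=v^E[A^*\cos\theta-\rho+O(\delta_3)]_+ .$$

Without the error term this is even in $\theta$, and $\cos\theta\ge c$ on its support. Hence (∗) gives $\int_{t_k}^{t_{k+1}}e^{-i\theta}\langle w^En\rangle dt=D+o(\delta_2)$, with $D$ real and $c\delta_2\le D\le C\delta_2$. Now (12) and $\operatorname{Re}\beta\ge c$ give

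$$|z_{k+1}|=e^{\mu P}\big||z_k|-\beta D\big|+o(\delta_2)\le|z_k|-c\delta_2 .$$

This closes the induction. It proves the first sentence of the lemma and the first bound in (15).

Write $\mu_k$ for the value of $\mu$ at $t_k$. If $|\mu_k|\le\delta_3$, then $|\mu_{k+1}z_{k+1}|\le C\delta_3$. Otherwise $\mu_k<-\delta_3$, and (17) gives $|z_{k+1}|\le(1-c|\mu_k|)|z_k|+C\delta_2$. Also $|\mu_{k+1}-\mu_k|\prec\lambda\le N^{-6\epsilon}\mu_k^2$. Therefore

$$|\mu_{k+1}z_{k+1}|\le(1-c|\mu_k|)\,|\mu_kz_k|+C\delta_2|\mu_k|\le\max\{|\mu_kz_k|,\,C\delta_2\}.$$

Together with (17), this proves the second bound in (15). The third follows from (17), because $|s-i\omega_d|\,|z_k|\le C\delta_3$. ∎

In particular the intensities stay below a constant. Comparison with Poisson processes of constant rate shows that, w.o.p., the spike-count condition does not cause the stop at $t_\dagger$.

A deterministic system can remain near an equilibrium long after a slow passage through a Hopf bifurcation [5], and noise shortens this delay [6]. Here the spikes supply enough noise.

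**Lemma 3.** W.o.p., whenever $\Lambda\ge\Lambda_d+\delta_1$ throughout an interval $[t',t'']$, we have $|z|\ge A_c-C\delta_3$ on $[t'+C/\delta_0,\,t'']$.

*Proof.* Write $\chi_k=\chi_k(t_{k+1})$. The compensators of $|\chi_k|^2$ and $\chi_k^2$ are

$$Q_k=\frac1N\int_{t_k}^{t_{k+1}}\big|\beta e^{s(t_{k+1}-t)}\big|^2\langle|U|^2\nu\rangle\,dt,\qquad Q_k'=\frac1N\int_{t_k}^{t_{k+1}}\big(\beta e^{s(t_{k+1}-t)}\big)^2\langle U^2\nu\rangle\,dt .$$

Since $\nu^I\ge b^I$ and $\langle w^Iv^I\rangle=1$, we have $Q_k\ge c/N$. The stopped versions of $|\chi_k|^2-Q_k$ and $\chi_k^2-Q'_k$ are martingale differences whose $L^p$ norms are $O(\ell/N)$ for every $p$. By Burkholder's inequality, over $H$ periods and with bounded predictable coefficients $\phi_k$,

$$\sum\phi_k(|\chi_k|^2-Q_k)\prec\frac{\sqrt H}N,\qquad \sum\phi_k(\chi_k^2-Q'_k)\prec\frac{\sqrt H}N . \tag{18}$$

If $|z_k|\le A_c-\delta_3$, then Lemma 2 and (17) give $n=0$ throughout the period. In that case

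$$z_{k+1}=e^{sP}z_k+\chi_k+O_\prec(\lambda),\qquad |e^{sP}|\ge1+c\delta_1 . \tag{19}$$

Let $H=\lceil1/\delta_0\rceil$, and suppose that $|z_k|\le A_c-\delta_3$ for $2H$ consecutive periods in $[t',t'']$. Solve (19) backwards from the last of them. For $k$ in the first half, the terminal value contributes $O(e^{-cN^\epsilon})$. The noise terms form a stochastic integral starting at $t_k$. Its coefficients are predictable and, after stopping when $\Lambda<\Lambda_d+\delta_1$, bounded by $CN^{-1}e^{-c\delta_1(t-t_k)}$. By (10) and (8),

$$|z_k|\prec(N\delta_1)^{-1/2}+\lambda/\delta_1\le2\varrho,\qquad \varrho=(N\delta_1)^{-1/2}.$$

Now take squared moduli in (19), use $|e^{sP}|\ge1$, and sum over the first $H$ periods. Bound the cross term by (10), with $z_k$ truncated at its bound, and use (18). This gives

$$\frac HN\prec\varrho^2+\varrho\sqrt{H/N}+H\lambda\varrho+\frac{\sqrt H}{N}.$$

By (8), every term on the right is $O(N^{-\epsilon/2}H/N)$, a contradiction.

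Thus the gap $A_c-|z_k|$ falls below $\delta_3$ within $2H$ periods. Afterwards it grows by at most $C\delta_2$ per period, by (17). Whenever it lies in $[\delta_3,2\delta_3]$ it shrinks, because the gain $c\delta_1$ in (19) exceeds the errors. So it stays below $2\delta_3$, and (17) covers the intermediate times. ∎

## IV. STDP induced flow on the critical surface

Write $v=(v^E,v^I)$. In view of (2), define

$$F_{ij}=\bar K_{ij}(J_{ij})\,r_ir_j,\qquad G_{ij}=\tfrac12\tilde K_{ij}(J_{ij})\,v_iv_j,\qquad f=d\Lambda[F],\qquad g=d\Lambda[G].$$

The next lemma averages over the spikes and the phase of the rhythm. It does not require the amplitude to equilibrate.

**Lemma 4.** Let $e$ be the excitatory neuron of the synapse $ij$. For $t'\le t$,

$$J_{ij}(t)-J_{ij}(t')=\lambda\int_{t'}^t\big(F_{ij}-|z|^2G_{ij}+O(y_e)\big)+O_\prec(\mathcal R),\tag{20}$$

$$\Lambda(t)-\Lambda(t')=\lambda\int_{t'}^t\big(f-|z|^2g\big)+O_\prec(\mathcal R), \tag{21}$$

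where $\mathcal R=\lambda(t-t')\delta_3^{1/3}+\lambda\delta_3^{-2/3}$.

*Proof.* Divide time into blocks of length $L=\delta_3^{-2/3}$. By (9), incomplete blocks contribute $O_\prec(\lambda L)$.

In a block starting at $t_0$, freeze all coefficients at $t_0$. Let $\nu^0(t)$ be $r+\operatorname{Re}(VZ(t_0)e^{i\omega_dt})$ with its excitatory components rectified. This function is known at time $t_0$, and $\|\nu-\nu^0\|\le CL\delta_3$ by Lemma 2.

Freezing the weight in (1) costs $O_\prec(\lambda^2L^2)$. Dropping pairs whose first spike precedes $t_0$ costs $O_\prec(\lambda)$. The remaining pairs in which $j$ fires first contribute $\lambda$ times

$$\iint_{t_0<t'<t\le t_0+L}K_{ij}(t-t')\,dS_j(t')\,dS_i(t).$$

The inner integral is predictable and $O(\ell)$. By (10), we may replace $dS_i$ by $\nu_i\,dt$ at a cost of $O_\prec(\sqrt L)$. Replacing $\nu_i$ by $\nu_i^0$ then costs $O_\prec(L^2\delta_3)$.

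Exchange the order of integration. The coefficient of $dS_j$ is now known at time $t_0$, so the same two replacements apply to $j$. Pairs in the opposite order are treated identically. The total error in the weight is $O_\prec(\lambda L\delta_3^{1/3})$.

By (15), removing the rectification changes the resulting double integral by at most $CL(y_e+\delta_3)$. By (2), what remains is $L(F_{ij}-|Z(t_0)|^2G_{ij})+O(1)$. Summing over the blocks, and using (9) and (15) to unfreeze, proves (20).

For (21), expand $\Lambda$ to first order on each block. By (4), $|d\Lambda[Y]|$ is at most $C$ times the mean absolute entry of $Y$. So the terms $y_e$ contribute at most $C\langle y\rangle\le C\delta_2^{2/3}$ to the integrand. ∎

Equation (21) suggests two drift conditions:

- **(S1)** $f\ge1/C_0$;
- **(S2)** $f-A_c^2g\le-1/C_0$ if $|\Lambda-\Lambda_d|\le1/C_0$.

The first says that asynchronous firing raises the gain. The second says that a rhythm just reaching the threshold lowers it. Since the coefficients in (4) are nonnegative, they constrain only weighted averages of the rules.

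**Theorem 1 (critical rhythmogenesis).** Let $0<a<a_0$ and $\delta=N^{-a}$. Suppose that $J(0)$ is admissible and $\Lambda(0)\le\Lambda_d$. Let $t_{\rm end}$ be the smaller of $T/\lambda$ and the first time at which one of (A1)–(A3), (S1), (S2) fails. W.o.p. there is a time $t_*\le t_{\rm end}$ such that the following hold on $[0,t_{\rm end})$.

(i) *Trapping.* For $t'\le t<t_*$ we have $\Lambda(t)\le\Lambda_d$ and $\Lambda(t)-\Lambda(t')\ge c\lambda(t-t')-\delta$. In particular $t_*\le C/\lambda$, with $C$ independent of $T$. For $t\ge t_*$,

$$|\Lambda(t)-\Lambda_d|\le\delta .$$

(ii) *Frequency.* The envelope satisfies $|Z(t)-Z(t')|\le\delta(1+|t-t'|)$, and uniformly over the neurons,

$$\nu^E=\big[r^E+v^E\operatorname{Re}(Ze^{i\omega_dt})\big]_++O(\delta),\qquad \nu^I=r^I+v^I\operatorname{Im}(Ze^{i\omega_dt})+O(\delta).$$

(iii) *Power.* From $t_*$ on, $c\le f/g\le C$. For $t_*\le t'\le t$,

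$$\Big|\lambda\int_{t'}^t\big(|Z|^2-f/g\big)\Big|\le\delta^{1/3}.$$

(iv) *Flow of the weights.* We have

$$J(t)=J(0)+\lambda\int_0^t\Big(F-1_{\{t'\ge t_*\}}\frac fg\,G\Big)dt'+\mathcal E(t).$$

The mean absolute entry of $\mathcal E(t)$ is at most $\delta^{1/3}$, and $\|\mathcal E(t)\|\le\delta^{1/3}+C\lambda\int_0^t\operatorname{osc}\rho$.

*Proof.* Choose $\epsilon$ so small that $a+3\epsilon<a_0$. Then $\delta_3$ is smaller than $\delta$ by a power of $N$.

We first show that $t_\dagger=t_{\rm end}$. Otherwise $\Lambda$ climbs from $\Lambda_d+\delta_1+O_\prec(\lambda)$ to $\Lambda_d+2\delta_1$ while staying above $\Lambda_d+\delta_1$. During the first $C/\delta_0$ time units of this climb it gains $O_\prec(\lambda/\delta_0)=O_\prec(\delta_0)$.

Near the critical surface, (S1) and (S2) give $g\ge c$. So for the rest of the climb, Lemma 3 and (S2) give $f-|z|^2g\le-c$. By (21), the further gain is $O_\prec(\delta_0)$. The total is $o(\delta_1)$, a contradiction. Part (ii) now follows from Lemma 2.

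By (15) and (S1), there is a constant $C_1$ such that $\Lambda\le\Lambda_d-C_1\delta_3$ implies $f-|z|^2g\ge c$. On every interval where this bound on $\Lambda$ holds, (21) gives

$$\Lambda(t)-\Lambda(t')\ge c\lambda(t-t')-\delta_1 .$$

Let $t_*$ be the first time at which $\Lambda>\Lambda_d-C_1\delta_3$, or $t_{\rm end}$ if there is none. After $t_*$, the last inequality keeps $\Lambda$ above $\Lambda_d-2C_1\delta_3$. This proves (i).

Before $t_*$, the same inequality gives $\Lambda_d-\Lambda(t)\ge c(\delta_3+\lambda(t_*-t))$. By (15),

$$\lambda\int_0^{t_*}|z|^2\le C\delta_3 . \tag{22}$$

After $t_*$, use intervals of slow length $\delta_3^{1/2}$. On each of them $\Lambda$ changes by $O(\delta_3)$, so (21) shows that the mean of $f-|z|^2g$ is $O_\prec(\delta_3^{1/3})$. Meanwhile $g$ varies by only $O_\prec(\delta_3^{1/2})$. Dividing by $g$ and summing gives (iii).

The matrix $G$ also varies by $O_\prec(\delta_3^{1/2})$ on each interval. Substituting these interval means and (22) into (20), and using (14), gives (iv). ∎

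The field in (iv) is the convex combination of $F$ and $F-A_c^2G$ that is tangent to the critical surface. This is Filippov's sliding rule [7], obtained here from the spiking dynamics.

### Independently drawn synapses

Theorem 1 holds until the weights violate its conditions. For random networks we can show that they never do on the time horizon considered.

Let $b_i=1$. Each synapse independently draws a window $K$, a bound $B\le C_0$ and an initial weight in $[0,B]$, from a law that depends only on its type $\sigma\in\{E,I\}$. We assume soft bounds, $K(\cdot,0)\ge0\ge K(\cdot,B)$. The choice $B=0$ describes an absent synapse.

Let $X_\sigma(\tau)$ be the weight of a typical synapse of type $\sigma$. Define

$$J_\sigma=\mathbb EX_\sigma,\qquad r_E=\frac{1-J_I}{1+J_EJ_I},\qquad r_I=\frac{1+J_E}{1+J_EJ_I},\qquad q_c=\frac{J_E\,r_E}{2\sqrt{\Lambda_d}\,r_I},$$

$$\bar{\mathcal K}=J_I\,\mathbb E\bar K(X_E)+J_E\,\mathbb E\bar K(X_I),\qquad \tilde{\mathcal K}=J_I\,\mathbb E\tilde K(X_E)+J_E\,\mathbb E\tilde K(X_I).$$

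The limit flow is

$$\frac{dX_\sigma}{d\tau}=r_Er_I\big[\bar K(X_\sigma)-q\,\tilde K(X_\sigma)\big],\qquad q=\begin{cases}0,&\tau<\tau_*,\\ \bar{\mathcal K}/\tilde{\mathcal K},&\tau\ge\tau_*,\end{cases}\tag{23}$$

where $\tau_*$ is the first time at which $J_EJ_I=\Lambda_d$. Each phase is a locally Lipschitz equation for bounded random variables, the second wherever $\tilde{\mathcal K}\ne0$. The second phase conserves $J_EJ_I$.

**Theorem 2 (criterion for trapping).** Assume that $0<J_EJ_I<\Lambda_d$ initially, that $\tau_*<T$, and that $J_I<1$ and $\bar{\mathcal K}>0$ on $[0,\tau_*]$.

(a) Suppose that the solution of (23) continues to $T$ with

$$J_I<1,\qquad 0<\bar{\mathcal K}<q_c\,\tilde{\mathcal K}\qquad\text{on }[\tau_*,T]. \tag{24}$$

Then, for $C_0$ large enough, w.o.p. Theorem 1 holds with $t_{\rm end}=T/\lambda$. Moreover $|\lambda t_*-\tau_*|\le C\delta^{1/3}$. Every weight stays within $C\delta^{1/3}$ of the solution of (23) with its own window and initial value. Once both $t\ge t_*$ and $\lambda t\ge\tau_*$, we have $f/g=r_E^2\,q/q_c+O(\delta^{1/3})$.

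(b) Suppose instead that $\bar{\mathcal K}>q_c\tilde{\mathcal K}$ at $\tau_*$. Then for every $a>0$, w.o.p. $\Lambda$ exceeds $\Lambda_d+N^{-a}$ at some slow time $\tau_*+o(1)$.

Temporally symmetric windows have $\tilde K=0$, so they fall under (b).

*Proof.* We condition on the synaptic parameters when applying the earlier results. Up to and including $t_\dagger$, the update map of a weight is increasing, since $C\lambda\ell<1$. It therefore preserves $[0,B]$.

(a) Let $X_{ij}(\tau)$ solve (23) with the parameters of the synapse $ij$ and the deterministic coefficients $r_E,r_I,q$. These functions are independent, bounded and uniformly Lipschitz in $\tau$. Apply Hoeffding's inequality on a fine grid of times to:

- their row and column averages;
- the entries of $X^IX^E$;
- the averages of $\bar K_{ij}(X_{ij})$ and $\tilde K_{ij}(X_{ij})$.

W.o.p. all of these lie within $N^{-1/3}$ of their expectations, for all $\tau\le T$. Put

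$$\eta(\tau)=N^{-1/3}+\sup_{\tau'\le\tau}\|J(\tau'/\lambda)-X(\tau')\| .$$

While $\eta$ is below a small constant, every entry of $M$ is $J_EJ_I+O(\eta)$. The eigenvalue equations give $\Lambda=J_EJ_I+O(\eta)$ and $v^E,w^E=1+O(\eta)$. Hence $\|R\|=O(\eta)$. With errors $O(\eta)$ in every entry, it follows that

$$r^E\simeq r_E,\qquad r^I\simeq r_I,\qquad v^I\simeq \frac{J_E}{\sqrt\Lambda},\qquad w^I\simeq \frac{J_I}{\sqrt\Lambda},\qquad A_c\simeq r_E,\qquad \operatorname{osc}\rho\simeq0,$$

$$f\simeq r_Er_I\,\bar{\mathcal K},\qquad g\simeq\frac{J_E}{2\sqrt\Lambda}\,\tilde{\mathcal K}.$$

Thus (A1)–(A3) and (S1) hold with room to spare when $C_0$ is large. So does (S2): the product $J_EJ_I$ increases at a positive rate before $\tau_*$, and (24) extends by continuity to slightly earlier times.

In each phase, the vector fields in Theorem 1(iv) and in (23) consequently differ by $O(\eta)$. Let $\tau_1=\min\{\lambda t_*,\tau_*\}$. Gronwall's inequality gives $\eta(\tau_1)\le C\delta^{1/3}$.

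When the first of the two systems switches phase, both gains are therefore within $C\delta^{1/3}$ of $\Lambda_d$. The other gain increases at a rate bounded below, by Theorem 1(i) or by $\bar{\mathcal K}>0$. So the systems are in different phases for slow time at most $C\delta^{1/3}$, during which both fields are bounded.

A second application of Gronwall's inequality gives $\eta\le C\delta^{1/3}$ up to $t_{\rm end}$. Since the jumps are $o(1)$, no condition can fail before $T/\lambda$. The formula for $f/g$ follows from the approximations above.

(b) Replace $a_0$ by $\min\{a,a_0\}$, and drop (S2) from the definition of $t_{\rm end}$. The estimates before $t_*$ did not use (S2). They show, as above, that the network reaches $t_*$ at slow time $\tau_*+o(1)$ with $\|J-X(\tau_*)\|=o(1)$.

By (9), this closeness persists for a further slow time $C\delta_3$. During that time $f\ge c$ and $f-A_c^2g\ge c$. Also $|z|\le A_c+o(1)$, by (14) and (15). Hence $f-|z|^2g\ge c$. By (21), the stop at $\Lambda\ge\Lambda_d+2\delta_1>\Lambda_d+N^{-a}$ must occur within that time. ∎

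The hypotheses of Theorem 2(a) can be checked without solving (23).

**Corollary.** Suppose that every present synapse has a window $\varphi(J)K(t)$ and an initial weight in $(0,B)$. Here $\varphi$ is Lipschitz, positive on $(0,B)$ and zero elsewhere, and $\varphi,K,B$ may all be random. Let $B_\sigma$ be the mean bound of type $\sigma$. Assume that

$$B_I<1,\qquad J_E(0)J_I(0)<\Lambda_d<B_EB_I .$$

Assume also that, for a constant $q_0>0$, the integrals of each such $K$ satisfy

$$0<\bar K\le q_0\tilde K,\qquad q_0<\frac{\sqrt{\Lambda_d}\,(1-B_I)}{2(\Lambda_d+B_I)} . \tag{25}$$

Then $\tau_*<\infty$, and Theorem 2(a) applies for every $T>\tau_*$.

Suppose further that $\bar K/\tilde K$ has no atoms among present synapses, and that the equation

$$\prod_{\sigma}\mathbb E_\sigma\big[B\,1\{\bar K/\tilde K>q\}\big]=\Lambda_d$$

has a unique root $q_\infty$. Then in the limit flow, $X_\sigma(\tau)\to B\,1\{\bar K/\tilde K>q_\infty\}$ almost surely as $\tau\to\infty$.

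*Proof.* While $q$ is bounded, no weight reaches an endpoint of $(0,B)$ in finite time. Thus $\bar{\mathcal K}>0$, $J_I\le B_I$ and $r_Er_I\ge c$.

If the first phase lasted forever, every weight would tend to its bound. This is impossible because $B_EB_I>\Lambda_d$. In the second phase (25) gives $0<q\le q_0$, so the solution is global.

On the critical line, $q_c=(J_E-\Lambda_d)/[2\sqrt{\Lambda_d}(1+J_E)]$. This increases with $J_E$, and $J_E\ge\Lambda_d/B_I$. So (25) gives $q_0<q_c$, which proves (24).

For the last claim, let $\bar q(\tau)$ be the average of $q$ over $[0,\tau]$ with weight $r_Er_I$. Then

$$\int_{X(0)}^{X(\tau)}\frac{dJ}{\varphi(J)}=\big(\bar K-\bar q(\tau)\tilde K\big)\int_0^\tau r_Er_I .$$

Along any sequence of times tending to infinity on which $\bar q\to q'$, it follows that $X\to B\,1\{\bar K/\tilde K>q'\}$ almost surely. The constraint $J_EJ_I=\Lambda_d$ forces $q'=q_\infty$. ∎

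As an example, take the exponential windows of [3], Hebbian for inhibition and anti-Hebbian for excitation. With time constants $\tau_\pm$ and relative depression $\alpha$,

$$\bar K=1-\alpha,\qquad \tilde K=\frac{\omega_d\tau_+}{1+\omega_d^2\tau_+^2}+\alpha\frac{\omega_d\tau_-}{1+\omega_d^2\tau_-^2}.$$

For $d=1$, $\tau_+=2$, $\tau_-=5$, $B_I=1/2$ and $B_E\ge3.5$, each synapse may have its own $\alpha\in[0.91,1)$.

### The critical state

Theorem 1 fixes the mean power of the rhythm. For very slow learning, which is the regime envisaged in [3], we can find its whole distribution.

Let $\pi_x$ be the probability law on $[0,1]$ with density proportional to $e^{xp}$. Its mean increases strictly from 0 to 1 as $x$ ranges over $\mathbb R$. So under (24) there is a unique $x(\tau)$ at which this mean equals $q/q_c$:

$$\frac1{1-e^{-x}}-\frac1x=\frac q{q_c}. \tag{26}$$

The left side is read as $1/2$ at $x=0$. Put

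$$\Theta(\tau)=\frac{\Lambda_d\,(\Lambda_dr_E+J_I^2r_I)}{(1+d\Lambda_d)\,r_E^2}.$$

**Theorem 3 (critical window and power distribution).** In the setting of Theorem 2(a), let $\gamma>2$ and $\tau_*<\tau_1<\tau_2\le T$. Then, in probability,

$$\sup_{\tau_1\le\tau\le\tau_2}\Big|N\big(\Lambda(\tau/\lambda)-\Lambda_d\big)-\Theta(\tau)\,x(\tau)\Big|\to0 .$$

For every continuous $\Psi$, also in probability,

$$\int_{\tau_1}^{\tau_2}\Psi\Big(\frac{|Z(\tau/\lambda)|^2}{r_E^2}\Big)d\tau\to\int_{\tau_1}^{\tau_2}\pi_{x(\tau)}(\Psi)\,d\tau .$$

*Proof.* Divide time into blocks of $H=\lceil N^{\gamma/2}\rceil$ periods, and consider those after $t_*$. Both $N/H$ and $N\lambda H$ are negative powers of $N$. Thus $\hat x=N(\Lambda-\Lambda_d)/\Theta$ changes by $o(1)$ within a block.

Freeze $\hat x$ and $A=A_c=r_E+o(1)$ at the start of the block, and put $p_k=|z_k|^2/A^2$. By Theorem 2, (14) and (15), we have $p_k\le1+o(1)$. All estimates below hold w.o.p., uniformly over the blocks.

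*The threshold acts inwards.* Suppose that $n(t)\ne0$ at some time in period $k$. Lemma 2 gives $\operatorname{Re}z(t)\le-A+o(1)$, and so $z(t)=-A+o(1)$. By (17), it follows that $p_k=1+o(1)$ and $e^{s(t_{k+1}-t)}=-z_k/A+o(1)$.

The clipping term in (12) is therefore $-(\beta z_k/A+o(1))\int\langle w^En\rangle$. Since $\operatorname{Re}\beta\ge c$,

$$p_{k+1}=A^{-2}\,|e^{sP}z_k+\chi_k|^2+O_\prec(\lambda)-D_k, \tag{27}$$

where $0\le D_k=o(1)$, and $D_k=0$ unless $p_k=1+o(1)$.

*The noise is isotropic.* Up to $o(1)$, the intensities within a period contain only the harmonics $0$ and $\pm1$. Hence

$$Q_k=\frac{PQ+o(1)}N,\qquad Q'_k=o(1/N),\qquad Q=|\beta|^2\Big(r_E+\frac{J_I^2r_I}{\Lambda_d}\Big).$$

At criticality, $\operatorname{Re}\beta/|\beta|^2=d+1/\Lambda_d$. So (5) gives $2N\mu A^2/Q=\hat x+o(1)$ for bounded $\hat x$.

*Averaging over a block.* Suppose that $\hat x$ is bounded. Let $\psi$ be known at the start of the block and have three bounded derivatives on $[0,2]$. Expand $\psi(p_{k+1})$ to second order using (27), and sum over the block.

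The linear noise terms total $O_\prec(\sqrt{H/N})$ by (10). The quadratic terms are evaluated by (18). The remainders total $O_\prec(HN^{-3/2}+H\lambda)$. Since the telescoped left side is $O(1)=o(H/N)$, we obtain

$$\frac{PQ}{NA^2}\sum_k\mathcal L\psi(p_k)=\sum_k\big(\psi'(1)+o(1)\big)D_k+o(H/N),\qquad \mathcal L\psi=\hat x\,p\,\psi'+(p\psi')' . \tag{28}$$

Taking $\psi(p)=p$ shows that $\sum D_k\le CH/N$. For a polynomial $\Psi$, now take

$$\psi'(p)=\frac{e^{-\hat xp}}p\int_0^pe^{\hat xp'}\big(\Psi(p')-\pi_{\hat x}(\Psi)\big)dp' .$$

This function is smooth at 0. It satisfies $\psi'(1)=0$ and $\mathcal L\psi=\Psi-\pi_{\hat x}(\Psi)$. So (28) gives

$$\frac1H\sum_k\Psi(p_k)=\pi_{\hat x}(\Psi)+o(1). \tag{29}$$

For any $\hat x\le-1$, bounded or not, summing (27) directly and using $D_k\ge0$ gives

$$\frac1H\sum_kp_k\le \frac C{|\hat x|}. \tag{30}$$

*Motion of $\hat x$.* By (21), the change of $\hat x$ over a block is

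$$\frac{N\lambda PH\,A^2g}{\Theta}\Big(\frac{f}{A^2g}-\frac1H\sum_kp_k+o(1)\Big).$$

The variation of $\Theta$ is absorbed in the error, since $|\hat x|\le CN\delta$. By the proof of Theorem 2, $f/(A^2g)=q/q_c+o(1)$. For slow times between $\lambda t_*$ and $\tau_*$, if there are any, we use the values of $q/q_c$ and $x$ at $\tau_*$.

Fix $\varepsilon_1>0$. By (26), (29) and (30), $\hat x$ increases by at least $cN\lambda H$ per block when $\hat x\le x(\tau)-\varepsilon_1$. It decreases by at least that much when $x(\tau)+\varepsilon_1\le\hat x\le C$. Each step is $o(1)$, while the Lipschitz function $x(\tau)$ moves by only $O(\lambda H)$ per block.

At $t_*$ we have $-CN\delta\le\hat x\le0$. Hence $\hat x$ comes within $2\varepsilon_1$ of $x(\tau)$ in slow time $O(\delta)$, and stays there. This proves the first claim. The second follows by summing (29) over the blocks and approximating $\Psi$ by polynomials. ∎

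## V. Discussion

Rhythmogenesis by STDP was studied in [8] as convergence to a fixed point whose frequency depends on the rule. The critical mechanism, and the explanation of its robustness through a jump in the correlations, are due to Socolovsky and Shamir [3]. The closest later work is by the same authors [9]. It treats large recurrent networks through order parameters and a perturbative stability analysis. Plasticity of gap junctions can hold a network near a related boundary [10]. We know of no earlier proof of critical rhythmogenesis from a spiking process.

The slow-learning theory of STDP goes back to [11] and was developed for recurrent spiking networks in, for example, [12]. Robert and Vignoud [13] proved averaging principles for a single synapse. Helson, Tanré and Veltz [14] derived a mean-field equation for a network with stochastic STDP, leaving convergence to future work. In the present problem the network drives itself to a point where the fast dynamics do not relax. Lemmas 2 and 3 take the place of relaxation, and the constraint $\Lambda\approx\Lambda_d$ then determines the mean power.

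Self-tuning to a Hopf bifurcation through feedback on the amplitude was proposed for hair cells [15]. It was analyzed rigorously for a deterministic oscillator with one adaptive parameter in [16]. Equation (21) shows that spike-pair rules at $2N^2$ separate synapses collectively implement such a feedback. Fluctuations at an externally tuned Hopf point were studied for mean-field spin systems in [17]. The use of a Poisson equation in Theorem 3 is a standard device of stochastic averaging.

The results refine the picture in [3] in two ways.

First, the weights generally keep moving. With one additive rule for each type of synapse, (23) is at rest on the critical line only if $\bar K/\tilde K$ is the same for both types. Otherwise the weights slide along the line. In the setting of the Corollary, heterogeneous synapses compete until each is saturated or eliminated, and the frequency is unaffected throughout.

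Second, under very slow learning the rhythm does not have a fixed amplitude. Its power waxes and wanes by an amount that does not vanish as $N\to\infty$. By (26), the network lies just below the bifurcation when $q<q_c/2$ and just above it when $q>q_c/2$. The normalized distribution of the power depends on all the learning rules only through $q/q_c$.

Several assumptions delimit these conclusions. The neurons are threshold-linear, share one delay, and have no connections within a population. With such connections the frequency would generally vary along the critical surface. The network starts in its asynchronous state and is followed for a bounded slow time, so the limit $\tau\to\infty$ in the Corollary concerns only the flow (23). For arbitrary structured connectivity we have not shown that the conditions of Theorem 1 persist. Finally, learning rates of order $N^{-1/2}$ or larger remain open, as does the distribution of the power for $1/2<\gamma\le2$.
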